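# A Critical Batch Size for Learning under Non-Stationarity and Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in a changing environment that may depend arbitrarily on its past. Each period brings $B$ conditionally i.i.d. samples, and change is measured only through the population loss. We show that learnability undergoes a phase transition in $B$, governed by sample compression. If $B<r$, a class with VC dimension and proper compression size $r$ can force linear regret under arbitrarily small drift. If $B\ge r$, every class with proper compression size $r$ is learnable, and we determine the worst-case minimax regret up to logarithmic factors. Dependence adds the term $(r/B)J^{1/r}N^{1-1/r}$ over $N$ periods with $J$ quasi-stationary segments. Consequently, a class of classifiers on a countable domain has a finite critical batch size exactly when its VC dimension is finite. For a finite class $\Omega$ and any $B$, we recover the independent-data rates up to additive terms polynomial in the dimension and $\log\log|\Omega|$. The double logarithm is unavoidable.

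## 1 Introduction

An environment that changes over time usually also has memory. A lender may treat this week's applicants as a random sample, but next week's pool depends on who applied and who was approved. Such feedback need not fade with time.

Huang and Wang (2023) studied a learner who receives $B$ samples per period and competes with the best decision of each period. They measure non-stationarity only through the population losses $F_n$, using the path variation $V$ or the number $J$ of quasi-stationary segments. For Lipschitz losses in dimension $d$, their window selection method SAWS attains the optimal regrets

$$
\widetilde O\big(J+\sqrt{dJN/B}\big)\quad\text{and}\quad
\widetilde O\big(1+V+\sqrt{dN/B}+N^{2/3}(dV/B)^{1/3}\big). \tag{1}
$$

Their general theory, combined with uniform convergence, gives the same rates for VC dimension $d$. All of this assumes independent batches.

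We ask what happens when that one assumption is removed. One might expect (1) to survive by martingale concentration, or the problem to become adversarial and require finite Littlestone dimension. Neither is correct. The batch size, which only scales the noise in (1), now decides whether learning is possible. For $J=1$, the worst-case regret over classes with proper compression size $r\ge2$ is as follows, up to logarithmic factors.

| Batches | Minimax regret |
|---|---|
| Independent | $\min\{N,\ 1+\sqrt{rN/B}\}$ |
| Dependent, $B<r$ | $N$ |
| Dependent, $B\ge r$ | $1+\sqrt{rN/B}+(r/B)N^{1-1/r}$ |

**Main contributions.**

1. (Critical batch size) A class of VC dimension $r$ can force linear regret with $r-1$ samples per period, even when labels are noise-free and the population loss never changes. Yet every VC class on a countable domain becomes learnable at a finite batch size, which depends on neither the accuracy nor the horizon.
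2. (Optimal rates) For $B\ge r$, we prove matching upper and lower bounds in $N$, $B$, $r$, and either $J$ or $V$. The algorithm knows nothing about the drift or the dependence.
3. (Finite classes) For every $B$, the second rate in (1) holds up to additive terms governed by $d\log\log|\Omega|$. Sequential complexities of such classes can be as large as $\log|\Omega|$.

**Related works.** Learning from independent drifting data goes back to Bartlett (1992) and Barve and Long (1997). Mohri and Muñoz Medina (2012) measured drift through the losses. Mazzetto and Upfal (2023) and Han, Huang and Wang (2024) adapted to unknown drift. Hanneke and Yang (2019) and Brock and Nagler (2026) allow dependence under mixing conditions.

The closest work without mixing is that of Kuznetsov and Mohri (2015), who also measure drift through conditional risks. Their bounds involve sequential complexities and are vacuous for classes of infinite Littlestone dimension. Other ways around that obstacle constrain the distributions themselves (Haghtalab, Roughgarden and Shetty, 2021; Blanchard and Kpotufe, 2025), limit how often they change (Aberlé, Quinn and Saday, 2026), or supply a simulator (Voitovych et al., 2026). Here the distributions are unknown and may be mutually singular from one period to the next.

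Sample compression is due to Littlestone and Warmuth (1986). Moran and Yehudayoff (2016) obtained bounded schemes for all VC classes, and Chernikov (2026) obtained proper ones. We use the latter theorem as a black box. Our finite-class method uses the spanning trees of Chazelle and Welzl (1989). A doubly logarithmic recursion appears earlier in the compression scheme of Moran, Shpilka, Wigderson and Yehudayoff (2015). Our lower bounds iterate the hyperplane secret sharing of Blakley (1979).

**Outline.** Section 2 states the model and Section 3 the method. Upper bounds are in Section 4, lower bounds in Section 5, and open questions in Section 6. The appendices contain the proofs.

## 2 Problem Setup

**Problem 1 (Learning under non-stationarity and dependence).** Let $\ell:\Omega\times\mathcal Z\to[0,1]$ be a known loss. Let $(\mathcal F_n)_{n\ge0}$ be a filtration recording the data, the decisions and any hidden state. In period $n$:

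- the environment has an $\mathcal F_{n-1}$-measurable distribution $P_n$ on $\mathcal Z$;
- the learner chooses $\theta_n\in\Omega$ using the earlier batches;
- it then observes $z_{n,1},\dots,z_{n,B}$, which are i.i.d. from $P_n$ given $\mathcal F_{n-1}$.

With $F_n(\theta)=\int\ell(\theta,z)\,dP_n(z)$, the dynamic regret is

$$
\mathrm{Reg}_N=\sum_{n=1}^N\Big[F_n(\theta_n)-\inf_\Omega F_n\Big].
$$

Deterministic $P_n$ give the independent model. To measure drift, write

$$
\mathrm{osc}(s,t)=\max_{s\le i,j\le t}\|F_i-F_j\|_\infty,\qquad
V(s,t)=\sum_{i=s}^{t-1}\|F_{i+1}-F_i\|_\infty,\qquad V_N=V(1,N).
$$

The learner attaches to each sample $z$ a fresh uniform mark $u\in(0,1)$, which is also recorded in the filtration. For a marked sample $x=(z,u)$, put $h_\theta(x)=\mathbf 1\{\ell(\theta,z)>u\}$. In period $n$ this variable has conditional mean $F_n(\theta)$. The VC dimension of $\{h_\theta\}$ is the *pseudo-dimension* of the problem. For the zero-one loss, it is the VC dimension of the classifiers.

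**Definition 1 (Proper compression).** A *proper compression scheme of size $r\ge1$* is a map $\rho$ that takes a sequence of at most $r$ marked samples and a string in $\{0,1\}^r$, and returns an element of $\Omega$. For every $\theta\in\Omega$ and every finite set $S$ of marked samples, some sequence from $S$ and some string must yield a $\theta'$ with $h_{\theta'}=h_\theta$ on $S$.

The string can store labels and side information. Thus the usual proper schemes for classifiers fit this definition.

**Definition 2 (Segmentation).** Given $r$, let $J_N$ be the fewest intervals $[s,t]$ that partition $[N]$ and satisfy $\mathrm{osc}(s,t)\le\sqrt{r/(B(t-s+1))}$.

This is the segmentation of Huang and Wang (2023, Section 4.2) up to constants and endpoint conventions. Both $J_N$ and $V_N$ are now random.

**Notation.** Let $[n]=\{1,\dots,n\}$. Fix $\alpha\in(0,1]$ and set $\Lambda_n=\log(4Bn^4/\alpha)$. The symbol $\lesssim$ hides a universal constant times a fixed power of $\Lambda_N$, whereas $\gtrsim$ hides only a universal constant. We assume that suprema, near-minimizers and $\rho$ are measurable. This is automatic for classification on a countable domain, which covers all of Section 5.

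## 3 Proposing Candidates Before Testing Them

Write $f_{n,k}(\theta)=\frac1{Bk}\sum_{i=n-k}^{n-1}\sum_{j=1}^B\ell(\theta,z_{i,j})$ for the empirical loss over a look-back window of length $k$.

### 3.1 Why Choosing a Window Is Not Enough

The standard binary search adversary defeats every window at once.

**Example 1 (Thresholds).** Let $B=1$, and classify $\xi\in\mathbb R$ by $\mathbf 1\{\xi\ge\theta\}$. The environment keeps an interval, initially $(0,1)$. With probability $1/5$ it shows $\xi=0$ with label $1$. Otherwise it shows the midpoint with a fair random label. It then keeps the left half after label $1$ and the right half after label $0$. Thus $F_n(\theta)=\frac25+\frac15\mathbf 1\{\theta>0\}$ for all $n$.

A threshold in the current interval errs only on the samples at $0$. A threshold $\theta\le0$ errs on every label $0$. Going back in time, the second error count minus the first is a random walk with up-probability $2/5$ and down-probability $1/5$. It stays positive forever with probability $1/5$. On that event, every minimizer of every $f_{n,k}$ is positive. Hence any rule that outputs a window minimizer, including SAWS, has expected regret at least $(N-1)/25$.

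### 3.2 Choosing among Candidates of Different Ages

We therefore test a candidate only on data that arrived after it was proposed. Let $\mathcal L_1\subseteq\mathcal L_2\subseteq\cdots\subseteq\Omega$ be nonempty lists, where $\mathcal L_n$ is built from periods before $n$. Suppose $|\mathcal L_n|\le M_n$ for a deterministic nondecreasing sequence, and set

$$
\psi(n,k)=\sqrt{\frac{\log(4n^3M_n/\alpha)}{2Bk}}.
$$

The following rule adapts the stability principle of Huang and Wang (2023), which builds on Lepskii's method. An older candidate stays unless a younger one clearly beats it.

> **Algorithm 1 (period $n$).** Start with any $\theta\in\mathcal L_1$. For $k=n-1,n-2,\dots,1$:
>
> - Compute $\widehat\theta\in\arg\min_{\mathcal L_{n-k}}f_{n,k}$.
> - If $f_{n,k}(\theta)-f_{n,k}(\widehat\theta)>3\psi(n,k)$, replace $\theta$ by $\widehat\theta$.
>
> Output $\theta_n=\theta$.

**Lemma 1 (Oracle inequality).** *With probability at least $1-\alpha/2$, for all $1\le k<n$,*

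$$
F_n(\theta_n)\le\min_{\mathcal L_{n-k}}F_n+5\psi(n,k)+12\,\mathrm{osc}(n-k,n).
$$

It remains to build short lists with a small gap $G_n=\min_{\mathcal L_n}F_n-\inf_\Omega F_n$.

### 3.3 Two Ways to Propose

**Compression lists.** Let $\mathcal L_n$ contain every output of $\rho$ on sequences of marked samples seen before period $n$. We can take $M_n=(2Bn)^r$.

**Elimination lists.** Let $\Omega$ be finite, with pseudo-dimension at most $d$, where $d\ge2$. Say that $x$ *crosses* an edge $\{\theta,\theta'\}$ if $h_\theta(x)\ne h_{\theta'}(x)$.

**Lemma 2 (Chazelle–Welzl, with an explicit constant).** *Every nonempty $W\subseteq\Omega$ has a spanning tree in which each $x$ crosses at most $60|W|^{1-1/d}$ edges.*

Fix one such rooted tree for each $W$, and put

$$
D=\Big\lceil d\log\Big(e+\frac{\log|\Omega|}{d}\Big)\Big\rceil. \tag{2}
$$

For each $k<n$ with $Bk\ge D$, list the samples of periods $n-k,\dots,n-1$ in time order. Form $D$ consecutive blocks of $m=\lfloor Bk/D\rfloor$ samples, and discard the remainder. Start from $W_0=\Omega$. In the tree on $W_{j-1}$, keep the root and the endpoints of all edges crossed by block $j$, and call this set $W_j$.

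The list $\mathcal L_n$ consists of one fixed decision and the sets $W_D$ from all such pairs $(n',k)$ with $n'\le n$.

## 4 Regret Analysis

### 4.1 Batches at Least as Large as the Compression Size

A typical batch locates a good decision only to accuracy about $r/B$. Occasionally, however, a batch contains $r$ samples that would serve as the compression set of a much larger sample. One such batch is enough. Its output stays on the list and remains good until the population loss moves.

**Lemma 3.** *If $B\ge r$, then with probability at least $1-\alpha/2$ the compression lists satisfy*

$$
G_n\le\frac{88\,r\Lambda_n^2}{Bk^{1/r}}+3\,\mathrm{osc}(n-k,n)\qquad\text{for all }1\le k<n.
$$

**Theorem 1 (Regret bound).** *Suppose there is a proper compression scheme of size $r\le B$. With probability at least $1-\alpha$, Algorithm 1 with compression lists satisfies, for all $N$,*

$$
\mathrm{Reg}_N\lesssim J_N+\sqrt{\frac{rJ_NN}{B}}+\frac rB\,J_N^{1/r}N^{1-1/r} \tag{3}
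$$

*and*

$$
\mathrm{Reg}_N\lesssim 1+V_N+\sqrt{\frac{rN}B}+N^{2/3}\Big(\frac{rV_N}B\Big)^{1/3}
+\frac rBN^{1-1/r}+\Big(\frac{rN}B\Big)^{\frac r{r+1}}V_N^{\frac1{r+1}}. \tag{4}
$$

For $r\le2$, the last term in (3) is dominated by the second, so dependence costs only logarithmic factors. For $r\ge3$, it changes the exponent of $N$.

### 4.2 Finite Classes with Any Batch Size

**Lemma 4.** *The elimination lists have size at most $M_n=n^2(330Bn)^d$. With probability at least $1-\alpha/2$,*

$$
G_n\le\frac{6D^2\Lambda_n}{Bk}+4V(n-k,n)\qquad\text{for all }1\le k<n.
$$

**Theorem 2 (Regret bound for finite classes).** *Let $\Omega$ be finite with pseudo-dimension at most $d$, where $d\ge2$, and let $B\ge1$. With probability at least $1-\alpha$, Algorithm 1 with elimination lists satisfies, for all $N$,*

$$
\mathrm{Reg}_N\lesssim 1+V_N+\sqrt{\frac{dN}B}+N^{2/3}\Big(\frac{dV_N}B\Big)^{1/3}
+\frac{D^2}B+D\sqrt{\frac{NV_N}B}.
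$$

The hidden factor does not involve $|\Omega|$. The bound reduces to the independent-data rate (1) when $NB\ge D^4/d$ and $V_N\le NBd^2/D^6$. For a model stored in $b$ bits, $D=O(d\log(e+b))$. By contrast, thresholds with $b$ bits already have Littlestone dimension $b$.

## 5 Minimax Lower Bounds and the Critical Batch Size

This section concerns classification with the zero-one loss. For each $r\ge2$, Appendix C constructs a countable class $\Omega_r$ with VC dimension $r$ and a proper compression scheme of size $r$. The lower bounds allow randomized learners that output arbitrary classifiers. The environments do not react to the learner's decisions.

The construction hides the optimal classifier as a point of an $r$-dimensional affine space. Each informative sample is a hyperplane, labeled by whether it contains the point. Fewer than $r$ hyperplanes leave a whole line of possibilities. The environment identifies that line with a new $r$-dimensional space and starts again.

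**Theorem 3 (Small batches).** *Let $N\ge1$.*

1. *If $B<r$, there is a class of $2^{r^N}$ classifiers with VC dimension $r$, and an environment with noise-free labels and $F_1=\cdots=F_N$, in which every algorithm has $\mathbb E\,\mathrm{Reg}_N\ge N/4$.*
2. *If $B<r$, the same lower bound holds for $\Omega_r$ in environments with arbitrarily small $V_N$.*
3. *Let $B=1$, let $d\ge2$ be even, and let $T\ge1$. There is a class with VC dimension $d$ and $\log_2|\Omega|=d\,2^{T-1}$, and an environment with constant population loss, in which every algorithm has $\mathbb E\,\mathrm{Reg}_N\gtrsim\min\{N,D\}$. Here $D$ is given by (2).*

**Theorem 4 (Large batches).** *Let $B\ge r\ge2$ and $\Omega=\Omega_r$.*

1. *For $J\in[N]$, the minimax expected regret over environments with $J_N\le J$ almost surely is $\gtrsim$ the right side of (3) at $J_N=J$.*
2. *For $0<V\le rN/B$, the minimax expected regret over environments with $V_N\le V$ almost surely is $\gtrsim$ the right side of (4) at $V_N=V$.*

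Define the *critical batch size* $B^*(\Omega)$ as the least $B$ for which the minimax expected regret over environments with $V_N\le1$ is $o(N)$. Every larger batch size also works, since samples can be discarded.

**Corollary 1.** *A class of classifiers on a countable domain has $B^*(\Omega)<\infty$ if and only if its VC dimension $d$ is finite. In that case $B^*(\Omega)\le2^{O(d)}$. Moreover, $B^*(\Omega_r)=r$ for every $r\ge2$.*

*Proof.* Chernikov (2026, Theorem 1.2) proves that every nonempty class of VC dimension at most $d$ has a proper labeled compression scheme of total size at most $2^{Kd}$, for an absolute constant $K$. Apply (4) with $\alpha=1/N$. If $d=\infty$, i.i.d. data already force linear minimax regret for every $B$, by the no-free-lunch theorem. The last claim follows from (4) and Theorem 3(2). ∎

## 6 Discussions

Without independence, a stable population loss still lets the learner compare candidates proposed in advance. The difficulty is to find a good candidate. Theorems 1 and 4 give the worst-case cost of that search in terms of compression size.

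Two gaps remain. First, the largest critical batch size among classes of VC dimension $d$ is located only between $d$ and $2^{O(d)}$. Proper compression can require exponential size (arXiv:2612.44200), but we have not transferred that lower bound to $B^*$. The near-quadratic schemes of Cai et al. (2026) need not be proper, and our drift measure does not control classifiers outside $\Omega$. Second, for finite classes with $B=1$ and constant loss, the additive cost is located only between $D$ and $D^2$.

Our results are statistical. The lists can be exponentially large in the dimension, and we make no claim of computational efficiency.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

Fix $k<n$ and condition on $\mathcal F_{n-k-1}$, which determines $\mathcal L_{n-k}$. For $\theta$ in this list, the $Bk$ variables $\ell(\theta,z_{i,j})-F_i(\theta)$ in the window are martingale differences. Each lies in a predictable interval of length one. By the Azuma–Hoeffding inequality, their average exceeds $\psi(n,k)$ in absolute value with probability at most $\alpha/(2n^3M_n)$. The sum over $\theta$, $k$ and $n\ge2$ is below $\alpha/2$. Assume that none of these events occurs.

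Fix $k<n$, and write $\delta=\mathrm{osc}(n-k,n)$ and $\psi_i=\psi(n,i)$. Then

$$
|f_{n,i}(\theta)-F_n(\theta)|\le\psi_i+\delta\qquad(i\le k,\ \theta\in\mathcal L_{n-i}). \tag{5}
$$

The incumbent at step $i$ lies in $\mathcal L_{n-i}$, because the lists are nested.

Let $j\le k$ be the smallest index with $\psi_j\le\max\{\psi_k,2\delta\}$. After step $j$, the incumbent is within $3\psi_j$ of minimizing $f_{n,j}$ on $\mathcal L_{n-j}$. By (5),

$$
F_n(\theta)\le\min_{\mathcal L_{n-j}}F_n+5\psi_j+2\delta
\le\min_{\mathcal L_{n-k}}F_n+5\psi_k+12\delta.
$$

At each later step $i<j$ we have $\psi_i>2\delta$. By (5), a replacement at that step lowers $F_n$ by more than $3\psi_i-2(\psi_i+\delta)>0$. The bound therefore persists. ∎

### A.2 Proof of Lemma 2

We follow the reweighting proof of Chazelle and Welzl (1989). Let $n=|W|$. If $n<16^d$, any tree works, since $n\le16n^{1-1/d}$. Assume $n\ge16^d$.

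Haussler (1995) shows that, under any distribution, a family of VC dimension at most $d$ with pairwise disagreement probabilities at least $\epsilon\in(0,1]$ has at most $e(d+1)(2e/\epsilon)^d$ members. We have $e(d+1)(e/8)^d<1$ for $d\ge2$. Hence among any $j\ge2$ decisions, some two disagree with probability at most $16j^{-1/d}$.

Let $X$ contain one point for each distinct vector $(h_\theta(x))_{\theta\in W}$. The dual VC dimension is less than $2^{d+1}$ (Assouad, 1983), so Sauer's lemma gives

$$
\log_2|X|\le2^{d+1}\log_2(n+1)\le2n^{1/4}\cdot3n^{1/4}\le6n^{1-1/d}.
$$

Give each point of $X$ weight one, and declare all vertices active. While $j\ge2$ vertices are active, join two whose disagreement set carries at most a fraction $16j^{-1/d}$ of the weight. Deactivate one of them, and double the weights on that set. This produces a spanning tree.

A point that crosses $\kappa$ edges ends with weight $2^\kappa$. Therefore

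$$
2^\kappa\le|X|\exp\Big(16\sum_{j\le n}j^{-1/d}\Big)\le|X|\exp\big(32n^{1-1/d}\big),
$$

and $\kappa\le60n^{1-1/d}$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 3

Fix $k<n$ and write $\Lambda=\Lambda_n$. Put

$$
y=\frac Be\Big(\frac k{2\Lambda}\Big)^{1/r},\qquad m=\max\{B,\lfloor y\rfloor\},\qquad\epsilon=\frac{4r\Lambda}m.
$$

Then $y/2\le m\le Bn$, and so $\epsilon\le44r\Lambda^2/(Bk^{1/r})$.

**One batch.** Fix $\theta$ and a law $P$ of marked samples. Call $\theta'$ *good* if $P(h_{\theta'}\ne h_\theta)\le\epsilon$. We claim that, with probability at least $1-e^{-\Lambda}$, some output of $\rho$ on $m$ i.i.d. draws is good.

This is trivial if $\epsilon\ge1$. Otherwise $m\ge2r$. There are at most $(4m)^r\le e^{r\Lambda}$ choices of an index sequence and a string. For each choice, an output that is not good agrees with $h_\theta$ on all unused draws with probability at most $e^{-\epsilon m/2}=e^{-2r\Lambda}$. Some output agrees on all draws, so the claim follows from a union bound.

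In particular, with probability at least $1/2$, some set of $r$ indices yields a good output. A uniformly random $B$-subset of $[m]$ contains a given $r$-set with probability $\binom Br/\binom mr$. The draws in that subset are distributed as one batch. Hence one batch yields a good output with probability at least

$$
\frac12\binom Br\Big/\binom mr\ \ge\ \frac12\Big(\frac B{em}\Big)^r. \tag{6}
$$

**Many batches.** Choose an $\mathcal F_{n-k-1}$-measurable $\theta$ with $F_{n-k}(\theta)\le\inf F_{n-k}+\epsilon$. Say that period $t\in[n-k,n-1]$ *succeeds* if its batch yields an output that is good under the law of that period. The preceding bounds apply conditionally on $\mathcal F_{t-1}$.

If $m=B$, the first period succeeds with probability at least $1-e^{-\Lambda}$. If $m>B$, then $m\le y$, and (6) shows that each period succeeds with conditional probability at least $\Lambda/k$. In both cases, all $k$ periods fail with probability at most $e^{-\Lambda}$.

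Suppose that period $t$ succeeds with output $\theta'\in\mathcal L_n$. With $\delta=\mathrm{osc}(n-k,n)$,

$$
F_n(\theta')\le F_t(\theta)+\epsilon+\delta
\le\inf F_{n-k}+2\epsilon+2\delta
\le\inf F_n+2\epsilon+3\delta.
$$

Finally, $\sum_{n\ge2}ne^{-\Lambda_n}\le\alpha/2$. ∎

### B.2 Proof of Lemma 4

**List size.** Lemma 2 gives $|W_j|\le121m|W_{j-1}|^{1-1/d}$. Thus $u_j=\log|W_j|-d\log(121m)$ satisfies $u_j\le(1-1/d)u_{j-1}$. It follows that $u_D\le e^{-D/d}\log|\Omega|\le d$, and so $|W_D|\le(330m)^d$. Summing over the pairs $(n',k)$ gives the stated $M_n$.

**Gap.** Fix $k<n$. The bound is trivial if $Bk<D$, so assume $Bk\ge D$. Let $s_{j-1}$ be the period in which block $j$ starts, and let $s_D=n$. Put $\gamma=\Lambda_n/m$ and $\delta_j=\mathrm{osc}(s_{j-1},s_j)$. Then $\sum_j\delta_j\le V(n-k,n)$.

Condition on $\mathcal F_{s_{j-1}-1}$ and on all marked samples before block $j$. This fixes the tree on $W_{j-1}$, the function $g=F_{s_{j-1}}$, and a minimizer $\theta^\circ$ of $g$ on $W_{j-1}$. For $l\in[m]$, call a vertex *$l$-bad* if

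$$
g(\theta)>g(\theta^\circ)+(2l+1)\gamma.
$$

We claim that

$$
\mathbb P\big(\delta_j\le l\gamma\text{ and every element of }W_j\text{ is }l\text{-bad}\big)\le e^{-\Lambda_n}. \tag{7}
$$

If no vertex is $l$-bad, this holds because $W_j$ contains the root. Otherwise let $\theta^l$ be an $l$-bad vertex nearest to $\theta^\circ$ in the tree. Every edge on the path between them has an endpoint that is not $l$-bad.

Consider a sample of block $j$ from period $t$. Whether $\|F_t-g\|_\infty\le l\gamma$ is determined before that sample is drawn. When this inequality holds, $F_t(\theta^l)-F_t(\theta^\circ)>\gamma$. The sample then separates $\theta^l$ from $\theta^\circ$ with conditional probability at least $\gamma$, in which case it crosses an edge of the path. On the event in (7), the inequality holds for all $m$ samples and none of them separates the pair. This has probability at most $(1-\gamma)^m\le e^{-\Lambda_n}$, which proves (7).

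A union bound over $l$ and $j$ costs at most $Dme^{-\Lambda_n}\le\alpha/(4n^3)$. The sum over $k<n$ and $n\ge2$ is below $\alpha/2$. Outside these events, take $l=\max\{1,\lceil\delta_j/\gamma\rceil\}$, which is at most $m$ because $\delta_j\le1$. We obtain $\min_{W_j}g\le\min_{W_{j-1}}g+2\delta_j+3\gamma$, and hence

$$
\min_{W_j}F_{s_j}\le\min_{W_{j-1}}F_{s_{j-1}}+3\delta_j+3\gamma.
$$

Sum over $j$ and use $\min_\Omega F_{n-k}\le\min_\Omega F_n+V(n-k,n)$. This gives $G_n\le3D\gamma+4V(n-k,n)$. The lemma follows from $m\ge Bk/(2D)$. ∎

### B.3 Proofs of Theorems 1 and 2

Let $\mathcal E_n=F_n(\theta_n)-\inf F_n$. Lemma 1 implies

$$
\mathcal E_n\le G_{n-k}+5\psi(n,k)+14\,\mathrm{osc}(n-k,n).
$$

For $1\le k\le(n-1)/2$, bound $G_{n-k}$ by Lemma 3 or Lemma 4 with window $k$. With probability at least $1-\alpha$, for all such $k$ and all $n\le N$, we get respectively

$$
\mathcal E_n\lesssim\sqrt{\frac r{Bk}}+\frac r{Bk^{1/r}}+\mathrm{osc}(n-2k,n), \tag{8}
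$$

$$
\mathcal E_n\lesssim\sqrt{\frac d{Bk}}+\frac{D^2}{Bk}+V(n-2k,n). \tag{9}
$$

These hold simultaneously, so we may choose $k$ after seeing the whole path.

**Segments.** In the $t$-th period of a segment of length $L$, with $t\ge3$, apply (8) with $k=\lfloor(t-1)/2\rfloor\ge t/4$. The first two periods cost at most $2$. The segment therefore costs

$$
\lesssim1+\sqrt{rL/B}+(r/B)L^{1-1/r}.
$$

Summing over segments and using concavity gives (3).

**Path variation.** Both (8) and (9) imply a bound

$$
\mathcal E_n\lesssim\sum_{i=1}^2c_ik^{-a_i}+V(n-2k,n),\qquad a_i\in(0,1].
$$

For $K\in[N]$ and $n\ge3$, use $k=\min\{K,\lfloor(n-1)/2\rfloor\}$. Each increment of the variation is counted at most $2K$ times. Also, $\sum_{k\le K}k^{-a_i}\le K^{1-a_i}\log(eK)$. Hence

$$
\mathrm{Reg}_N\lesssim1+\sum_ic_iNK^{-a_i}+KV_N.
$$

Take $K=\min\{N,\lceil\max_i(c_iN/V_N)^{1/(1+a_i)}\rceil\}$, with $K=N$ if $V_N=0$. Then

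$$
\mathrm{Reg}_N\lesssim1+V_N+\sum_i\Big[c_iN^{1-a_i}+(c_iN)^{\frac1{1+a_i}}V_N^{\frac{a_i}{1+a_i}}\Big].
$$

Substituting the coefficients from (8) gives (4), and those from (9) give Theorem 2. ∎

## Appendix C: Proofs for Section 5

### C.1 The Classes

Fix $r\ge2$, $T\ge1$, and a power of two $q\ge2$. For $t\in[T]$, let $q_t=q^{r^{T-t}}$ and $U_t=\mathbb F_{q_t}^{\,r}$. When $t<T$, an affine line $Y\subset U_t$ has exactly $|U_{t+1}|$ points. Fix a bijection $\iota_Y:U_{t+1}\to Y$ for each such line.

A *node* of level $t$ is a sequence $w=(Y_1,\dots,Y_{t-1})$ of lines $Y_i\subset U_i$. The root is the empty sequence. Each node defines an injection

$$
\iota_w=\iota_{Y_1}\circ\cdots\circ\iota_{Y_{t-1}}:U_t\to U_1,
$$

whose image we denote by $C_w$.

A *feature* is a pair $\xi=(w,H)$, where $w$ has level $t$ and $H$ is an affine hyperplane of $U_t$. Its set is $S_\xi=\iota_w(H)$. There is also a null feature, whose set is empty. Each nonempty $A\subseteq U_1$ defines a classifier

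$$
g_A(\xi)=\mathbf 1\{A\subseteq S_\xi\}.
$$

Let $\Omega^{\rm all}$ consist of all these classifiers, and let $\Omega^{\rm pt}$ consist of those with $|A|=1$. Finally, let $\Omega_r$ be the union of the classes $\Omega^{\rm all}$ over all $(q,T)$. Their feature spaces are taken to be disjoint, and each classifier is extended by zero.

**Lemma 5.** *The classes $\Omega^{\rm pt}$, $\Omega^{\rm all}$ and $\Omega_r$ have VC dimension $r$. The last two have proper compression schemes of size $r$.*

*Proof.* We first show that every nonempty intersection of sets $S_\xi$ is the intersection of at most $r$ of them. Two facts are needed.

- If neither of $w,w'$ is a prefix of the other, then $|C_w\cap C_{w'}|\le1$. Indeed, distinct lines share at most one point.
- If $w'$ is a proper prefix of $w$, then $S_{(w',H)}$ either contains $C_w$ or meets it in at most one point. Indeed, a hyperplane through two points of a line contains that line.

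In the given family, choose a feature $\xi$ whose node $w$ has the largest level. If another set meets $S_\xi$ in just one point, these two sets suffice. Otherwise, every feature in the family either has node $w$ or has a set containing $C_w$. The intersection is then the image of a nonempty intersection of hyperplanes in dimension $r$, so at most $r$ of them suffice.

To compress a sample labeled by $g_A$, let $I\supseteq A$ be the intersection of its positive sets. Keep at most $r$ positive features with intersection $I$, and reconstruct $g_I$. This classifier equals one on the positives and satisfies $g_I\le g_A$, so it is consistent with the sample. If there are no positives, return $g_{U_1}\equiv0$. The same scheme works for $\Omega_r$, since all positives lie in one component.

If $r+1$ features can all be labeled one, then one of their sets contains the intersection of the others. That feature cannot be the only one labeled zero, so the VC dimension is at most $r$. Conversely, the points of $\{0,1\}^r$ shatter the $r$ coordinate hyperplanes at the root. ∎

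### C.2 The Environment

Fix $p\in(0,1/2]$. At time zero, the environment draws a secret $\omega$ uniformly from $U_1$. It maintains a node $w$ with $\omega\in C_w$, starting at the root. At level $t$, write $v=\iota_w^{-1}(\omega)$, $Q=q_t$ and $p'=p(1-Q^{1-r})$. Each sample is drawn as follows:

- with probability $p$, it is $(w,H)$ with label $1$, where $H$ is uniform among hyperplanes containing $v$;
- with probability $p'$, it is $(w,H)$ with label $0$, where $H$ is uniform among hyperplanes avoiding $v$;
- otherwise, it is the null feature with label $0$.

Suppose that $t<T$ and the batch has at most $r-1$ non-null samples. The environment then chooses, by a fixed rule applied to the batch, a nonzero vector $b$ parallel to all its hyperplanes. It appends the line $v+\mathbb F_Qb$ to $w$. In every other case it *freezes*, keeping the same node from then on.

**Lemma 6.** *In every period, $F_n(g_{\{\omega\}})=0$ and $F_n(g_{\{a\}})=p$ for all $a\ne\omega$. Moreover, $|F_n(g)-p|\le p/q$ for all $g\in\Omega_r\setminus\{g_{\{\omega\}}\}$.*

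*Proof.* All labels agree with $g_{\{\omega\}}$. For any classifier $g$,

$$
F_n(g)=p-p\,\mathbb P(g=1\mid\text{positive sample})+p'\,\mathbb P(g=1\mid\text{non-null negative sample}).
$$

For $g=g_{\{a\}}$ with $a\notin C_w$, both probabilities vanish. For $a\in C_w\setminus\{\omega\}$, counting hyperplanes shows that they equal

$$
\frac{Q^{r-1}-1}{Q^r-1}\qquad\text{and}\qquad\frac{Q^{r-1}}{Q^r-1},
$$

respectively. The two correction terms are then equal by the choice of $p'$, and each is at most $p/q$.

Any $A\ne\{\omega\}$ contains some $a\ne\omega$, so $g_A\le g_{\{a\}}$. Both correction terms for $g_A$ therefore lie in $[0,p/q]$. Classifiers from other components of $\Omega_r$ have loss $p$. ∎

**Lemma 7.** *Conditionally on no freeze before period $n$, every algorithm has expected excess loss at least $p/2$ in that period. Consequently, for $L\le T$,*

$$
\mathbb E\,\mathrm{Reg}_L\ge\frac{pL}2\Big[1-L\binom Br(2p)^r\Big]. \tag{10}
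$$

*Proof.* Reveal the current node to the learner in every period. We claim that, until a freeze, $v$ is uniform on the current space given all of the learner's information. This holds initially.

Suppose it holds before a batch with at most $r-1$ non-null samples. Every hyperplane in the batch is parallel to $b$. The likelihood of the batch, as a function of $v$, is therefore constant on each line with direction $b$. Given the batch and the selected line $Y$, the point $v$ is uniform on $Y$. Thus $\iota_Y^{-1}(v)$ is uniform on the next space, which proves the claim.

When $v$ is uniform, a hyperplane containing $v$ and a hyperplane avoiding $v$ have the same marginal law, uniform over all hyperplanes. Hence any classifier chosen by the learner has conditional expected loss at least $\min\{p,p'\}\ge p/2$. The optimal loss is zero.

Before level $T$, each period causes a freeze with probability at most $\binom Br(2p)^r$. A union bound gives (10). ∎

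### C.3 Proof of Theorem 3

For Parts 1 and 2, take $p=1/2$ and $T=N$. Since $\binom Br=0$, inequality (10) gives $N/4$.

For Part 1, use $\Omega^{\rm pt}$ with $q=2$. It has $|U_1|=2^{r^N}$ members, and its population loss is constant in time by Lemma 6. For Part 2, Lemma 6 gives $V_N\le N/q$, and $q$ can be arbitrarily large.

For Part 3, take $c=d/2$ independent copies of the construction with $r=q=2$, $p=1/2$ and depth $T$, on disjoint feature spaces. A classifier consists of one member of $\Omega^{\rm pt}$ for each copy. This class has VC dimension $2c=d$ and $\log_2|\Omega|=c2^T$.

In each period, select a copy uniformly at random and run one period of its environment. The population loss is the average of those of the copies, so it is constant in time.

If $n\le1+cT/2$, Markov's inequality shows that the selected copy has been used fewer than $T$ times with probability at least $1/2$. Such a copy has not frozen. By Lemma 7, each of these periods costs at least $1/8$ in expectation. Since $cT\gtrsim D$, the claim follows. ∎

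### C.4 Proof of Theorem 4

For $J\in[N]$, let $L=\lfloor N/J\rfloor\ge N/(2J)$. Divide $[N]$ into $J$ intervals of length at least $L$. It suffices to force each term of the bounds separately.

**Terms caused by dependence.** In each interval, restart the environment of Section C.2 with a fresh secret, depth $T=L$, and

$$
p=\frac r{2eB}(2L)^{-1/r}.
$$

Then $L\binom Br(2p)^r\le L(2eBp/r)^r=1/2$. By (10),

$$
\mathbb E\,\mathrm{Reg}_N\ge\frac{JpL}4\gtrsim\frac rBJ^{1/r}N^{1-1/r}. \tag{11}
$$

The oscillation within each interval is at most $2p/q$. Hence $J_N\le J$ for large $q$, and (11) gives the last term of (3).

Lemma 6 also gives $V_N\le2p(J-1)+2pN/q$. Given $V$, put

$$
y=(VB/r)^{r/(r+1)}N^{1/(r+1)}\le N,\qquad J=\max\{1,\lfloor y\rfloor\}.
$$

Then $2p(J-1)\le V/e$, so $V_N\le V$ for large $q$. Since $J\ge\max\{1,y\}/2$, inequality (11) gives the last two terms of (4).

**Terms already present under independence.** We use the classical agnostic lower bound (Devroye and Lugosi, 1995; Anthony and Bartlett, 1999, Chapter 5). For $m\ge r$, consider the distributions that are uniform on $r$ shattered points and have label means $(1\pm c_0\sqrt{r/m})/2$, where $c_0\le1$ is a small universal constant. Every randomized learner with $m$ samples has expected excess risk $\gtrsim\sqrt{r/m}$ under one of them.

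Choose one distribution per interval, in time order. Once the earlier distributions are fixed, their data act as internal randomness of the algorithm. A uniformly chosen decision among the first $L$ of the next interval is then a learner with at most $BL$ samples. Some distribution with $m=BL$ therefore forces regret $\gtrsim\sqrt{rL/B}$ on that interval. Altogether,

$$
\mathbb E\,\mathrm{Reg}_N\gtrsim\sqrt{\frac{rJN}B},\qquad J_N\le J,\qquad V_N\le(J-1)\sqrt{\frac{2rJ}{BN}}.
$$

This gives the second term of (3). Taking $J=\max\{1,\lfloor(V^2BN/(2r))^{1/3}\rfloor\}\le N$ ensures $V_N\le V$ and gives the terms $\sqrt{rN/B}$ and $N^{2/3}(rV/B)^{1/3}$ of (4). The latter dominates $V$, because $V\le rN/B\le N\sqrt{r/B}$.

Finally, in each interval put all mass on one shattered point, and give it a fresh random label that stays fixed throughout the interval. The first period of each interval costs $1/2$ in expectation. This gives the term $J$ in (3) and, with a single interval, the term $1$ in (4). ∎

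## References

- Aberlé, C., Quinn, E. and Saday, A. (2026). Look buddy, it's transient, shifting like water: Learning dimensions for punctuated equilibria. arXiv:2611.39238.
- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.
- Assouad, P. (1983). Densité et dimension. *Annales de l'Institut Fourier.*
- Bartlett, P. (1992). Learning with a slowly changing distribution. *COLT.*
- Barve, R. and Long, P. (1997). On the complexity of learning from drifting distributions. *Information and Computation.*
- Blakley, G. (1979). Safeguarding cryptographic keys. *AFIPS National Computer Conference.*
- Blanchard, M. and Kpotufe, S. (2025). Distributionally-constrained adversaries in online learning. arXiv:2506.10293.
- Brock, T. and Nagler, T. (2026). Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.
- Cai, Y. et al. (2026). Near-quadratic sample compression for all VC classes. arXiv:2611.25011.
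- Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry.*
- Chernikov, A. (2026). Proper sample compression schemes for VC classes. arXiv:2611.40502.
- Devroye, L. and Lugosi, G. (1995). Lower bounds in pattern recognition and learning. *Pattern Recognition.*
- Haghtalab, N., Roughgarden, T. and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. *FOCS.*
- Han, E., Huang, C. and Wang, K. (2024). Model assessment and selection under temporal distribution shift. arXiv:2402.08672.
- Hanneke, S. and Yang, L. (2019). Statistical learning under nonstationary mixing processes. *AISTATS.*
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A.*
- Huang, C. and Wang, K. (2023). A stability principle for learning under non-stationarity. arXiv:2310.18304.
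- Kuznetsov, V. and Mohri, M. (2015). Learning theory and algorithms for forecasting non-stationary time series. *NeurIPS.*
- Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.
- Mazzetto, A. and Upfal, E. (2023). An adaptive algorithm for learning with unknown distribution drift. *NeurIPS.*
- Mohri, M. and Muñoz Medina, A. (2012). New analysis and algorithm for learning with drifting distributions. *ALT.*
- Moran, S., Shpilka, A., Wigderson, A. and Yehudayoff, A. (2015). Compressing and teaching for low VC-dimension. *FOCS.*
- Moran, S. and Yehudayoff, A. (2016). Sample compression schemes for VC classes. *Journal of the ACM.*
- *Proper sample compression requires exponential size.* arXiv:2612.44200.
- Voitovych, S., Shetty, A., Golowich, N. and Rakhlin, A. (2026). Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576.
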